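\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\agr}{\mathsf{agr}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PESBA}{\textsc{PESBA}}

\title{An Additive Approximation Scheme for\\ Public Event Scheduling with Busy Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
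In public event scheduling with busy agents, an organizer places events of total length $L$ on a timeline, and each of $n$ agents rearranges her preemptive jobs within their windows in order to attend as much as possible. Li, Li, Li and Zhang approximated the total attendance within $\frac12$, and within $1-\frac1{\mathrm e}$ on polynomially bounded timelines.

We show that the optimal attendance rate can be approached to any fixed precision. For every fixed $\eps>0$, a deterministic polynomial-time algorithm finds a schedule whose total attendance is within $\eps nL$ of the optimum, with no restriction on the agents, the jobs, the event lengths or the timeline. This gives a PTAS when the optimal attendance rate is bounded away from zero, and a PTAS on all instances under $(1+\eps)$-speed augmentation. An unconditional PTAS would imply $\mathsf P=\mathsf{NP}$. We then maximize the attendance of the worst-off agent with additive error $\eps L$. This takes polynomial time for lotteries over schedules, and quasi-polynomial time for single schedules, which is necessary under the Exponential Time Hypothesis.
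\end{abstract}

\section{Introduction}

Consider a department that plans a term of seminars, workshops and training days. Its members have fixed meetings, and also work that can be moved as long as it is finished on time. Once the program is announced, everyone rearranges this work around it. The organizer will judge the program by its \emph{attendance rate}: the fraction of the event time that an average member can attend.

Li, Li, Li and Zhang~\cite{LLLZ} formalized this task as Public Event Scheduling with Busy Agents (\PESBA). They call the event time that an agent can attend her \emph{agreement}. They proved that maximizing the total agreement is $\mathsf{NP}$-hard and that the objective is submodular. From this they obtained a $\frac12$-approximation, and a $(1-\frac1{\mathrm e})$-approximation for polynomially bounded timelines, and they asked whether one can do better. We know of no better published guarantee. Thus, even when some program lets everybody attend everything, the known bounds promise an attendance rate of only $50\%$ or $63\%$.

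Seen as submodular maximization, the problem offers little hope of more. It contains maximum coverage, so the ratio $1-\frac1{\mathrm e}$ cannot be beaten in general. In that reduction, however, an agent attends at most one event out of many. It says nothing about programs that people attend to a substantial extent.

Seen as a scheduling problem, \PESBA{} has additional structure: every constraint of an agent concerns an interval of time. This does not directly yield a dynamic program, since the unfinished work of $n$ agents has to be carried across every point of the timeline. We show that the interval structure nevertheless suffices to optimize the attendance rate to any fixed precision.

\subsection{Our Contributions}

Let $L$ be the total length of the events, $N$ the input size, and $\OPT$ the maximum total agreement. The optimal attendance rate is $\OPT/(nL)$. All our algorithms are deterministic.

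\paragraph{Main Result 1 (Theorem~\ref{thm:main}, Corollary~\ref{cor:ptas}).}
For every fixed $\eps>0$ and every instance of \PESBA, a schedule with total agreement at least $\OPT-\eps nL$ can be found in polynomial time. Hence there is a PTAS when the optimal attendance rate is at least a positive constant. There is also a PTAS on all instances if agents may work $1+\eps$ times faster than in the optimum.

\medskip
The main tool is a rounding lemma (Section~\ref{sec:rounding}). It takes a distribution over schedules in which every agent's constraints hold locally in each sample and globally in expectation, and it samples independently in blocks of time. The difficulty is the size of the blocks. Suppose an agent can spare $s$ out of any $2s$ consecutive slots. Alternating $s$ event slots with $s$ empty slots suits her, in either phase. Choosing the phase independently in blocks much longer or much shorter than $s$ does little harm, but blocks of length $s$ cost her a constant fraction. An agent may have tight constraints at every scale. We prove that a random scale is still good for her in expectation, whatever her constraints are.

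The running time is $N^{2^{\poly(1/\eps)}}$, so the result concerns approximability and is not a practical algorithm.

\paragraph{Main Result 2 (Theorem~\ref{thm:fair}).}
For every fixed $\eps>0$, the minimum agreement can be maximized with additive error $\eps L$. This takes polynomial time over lotteries, and time $N^{O(\log 2n)}$ over single schedules. If no event is longer than $L/(c_\eps\log 2n)$, for a suitable constant $c_\eps$, then a single schedule that is within $\eps L$ of the best lottery can be found in polynomial time.

\medskip
The theorem allows a separate target for each agent. In particular, when the events are this short, any lottery can be replaced by one schedule at a cost of at most $\eps L$ to each agent.

\paragraph{Main Result 3 (Theorem~\ref{thm:hard}).}
Under standard complexity assumptions, the error in Main Result~1 cannot be made multiplicative, the exponent must grow with $1/\eps$, and job windows cannot be replaced by arbitrary sets of slots. Under the Exponential Time Hypothesis (ETH), the exponent $O(\log 2n)$ in Main Result~2 cannot be replaced by $O(\log^{1-c}N)$ for any $c>0$.

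\medskip
These are short reductions from known hard problems. They explain the form of the first two results.

\subsection{Other Related Works}

\paragraph{Public Goods and Events.}
Cake sharing~\cite{BLS} selects a common subset of an interval for agents with additive utilities. Other models of event planning study attendance~\cite{BKG} and fairness~\cite{Patro}, without movable jobs. The agreement is a matroid rank function of the occupied slots~\cite{LLLZ}. Sums of rank functions admit a $(1-\frac1{\mathrm e})$-approximation under a matroid constraint~\cite{CCPV}, and better ratios are known for restricted matroids~\cite{HKLV}. Theorem~\ref{thm:hard}(ii) shows that our scheme does not extend even to three arbitrary partition matroids.

\paragraph{Approximation Schemes and Techniques.}
Additive schemes are known for dense constraint problems~\cite{AKK} and load balancing~\cite{BRVW}. Speed augmentation is due to Kalyanasundaram and Pruhs~\cite{KP}. We borrow three ideas. Independent sampling of configurations in blocks of time was used for interval selection by Chuzhoy, Ostrovsky and Rabani~\cite{COR}. Approximate pricing, and grouping items by total size, come from Karmarkar and Karp~\cite{KK}. That a sequence is nearly uniform at most scales is the local repetition lemma of Feige, Koren and Tennenholtz~\cite{FKT}; see also~\cite{APP}. Our Lemma~\ref{lem:flat} is a version of it for unbounded densities, proved by the same energy argument.

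\section{Preliminaries}

An instance of \PESBA{} has $n$ agents, a set $E$ of $m$ events with integer lengths $l(e)$, and a timeline $T$ of consecutive unit slots. Agent $i$ has a set $J_i$ of jobs. Job $j$ needs $p_j$ slots, not necessarily consecutive, from its window $I_j$, which is an interval of slots. An agent processes at most one job per slot, and each $J_i$ can be completed. Numbers are written in binary.

A \emph{schedule} $\cS$ places events $e$ on intervals of $l(e)$ slots, and $\st(\cS)$ is the set of occupied slots. The agreement $\agr_i(\cS)$ is the largest number of slots of $\st(\cS)$ that agent $i$ can keep free while completing $J_i$. We maximize $F(\cS):=\sum_i\agr_i(\cS)$.

A schedule may omit events, since adding them never hurts. Each event is assumed to fit in $T$. If $L>|T|$, the events can occupy all of $T$, which is optimal for everyone, so we assume $L\le|T|$. Events may overlap, because overlaps can then be removed without loss~\cite[Section~2]{LLLZ}.

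\paragraph{Attendance.}
We identify slot $t$ with $[t,t+1)$. For a function $a$ and an interval $J$, write $a(J):=\int_Ja$. An \emph{attendance} is a piecewise constant function $a:T\to[0,1]$. The \emph{capacity intervals} of agent $i$ are the intervals $I$ that begin where one of her windows begins and end where one of her windows ends. Their capacities are
\[
c_i(I):=|I|-\sum_{j\in J_i:\,I_j\subseteq I}p_j\ \ge 0 .
\]
An attendance $a$ is \emph{feasible} for $i$ if $a(I)\le c_i(I)$ for all these intervals. Feasibility is preserved by decreasing $a$, by convex combinations, and by averaging $a$ over each slot.

\begin{observation}\label{obs:cap}
$\agr_i(\cS)$ is the maximum of $a(T)$ over the attendances $a$ that are feasible for $i$ and vanish outside $\st(\cS)$.
\end{observation}
\begin{proof}
By Hall's theorem, a set of slots can be kept free if and only if its indicator function is feasible. The capacity constraints on slot averages form an interval matrix, which is totally unimodular. So the maximum is attained by an indicator function.
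\end{proof}

To \emph{trim} $a$ by $\tau$ on an interval $J$ is to set it to zero on the shortest prefix and the shortest suffix of $J$ that have $a$-mass $\tau$, or on all of $J$ if $a(J)\le2\tau$. This loses mass at most $2\tau$, and the result $a'$ satisfies
\begin{equation}\label{eq:trim}
a'(J')\le\max\{a(J')-\tau,0\}\qquad\text{for every prefix or suffix $J'$ of $J$.}
\end{equation}

\begin{observation}[Gluing]\label{obs:glue}
Let $b$ be feasible, and let $a$ vanish outside a finite family of disjoint intervals. Suppose that, for each interval $B$ of the family, $a\one_B$ is feasible and $a(J)\le b(J)$ for every prefix and every suffix $J$ of $B$. Then $a$ is feasible.
\end{observation}
\begin{proof}
A capacity interval inside one $B$ is satisfied by assumption. Any other capacity interval $I$ meets each $B$ in a possibly empty prefix or suffix, so $a(I)\le b(I)$.
\end{proof}

We also use the following standard fact~\cite{KK,GLS}.

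\begin{lemma}[Approximate pricing]\label{lem:pricing}
Consider a feasible and bounded maximization LP with variables $y_\omega\ge0$ for $\omega$ in a finite set $\Omega$, the constraint $\sum_\omega y_\omega=1$, and polynomially many other variables and constraints. Let all columns have polynomial encoding length. Suppose that, given a dual vector satisfying the dual constraints not indexed by $\Omega$, an oracle returns an $\omega$ whose reduced objective coefficient is within $\gamma$ of the largest. Then, for any given $\gamma'>0$, a feasible solution of polynomial support and error at most $\gamma+\gamma'$ can be found in oracle-polynomial time.
\end{lemma}
\begin{proof}
For a guess $v$, run the ellipsoid method on the dual with its objective bounded by $v$. At each point, check only the explicit constraints and the constraint of the oracle's column. If a point passes, raising the multiplier of $\sum y_\omega=1$ by $\gamma$ makes it dual feasible, so the optimum is at most $v+\gamma$. Otherwise the polynomially many generated constraints are infeasible, and by duality the primal restricted to the generated columns has value greater than $v$. Binary search on $v$ finishes the proof.
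\end{proof}

\section{Hardness}

In this section we show which guarantees are out of reach.

\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ such that the following hold, even for unit-length events.
\begin{enumerate}
\item[(i)] Approximating \PESBA{} within a constant larger than $1-\frac1{\mathrm e}$ is $\mathsf{NP}$-hard. Under randomized Gap-ETH, error $\eps nL$ cannot be achieved in time $f(\eps)N^{o(1/\eps)}$ for any function $f$.
\item[(ii)] If windows may be arbitrary sets of slots, then achieving error $\eps_0nL$ is $\mathsf{NP}$-hard for $n=3$.
\item[(iii)] Under ETH, for every $c>0$, no algorithm with running time $N^{O(\log^{1-c}N)}$ maximizes $\min_i\agr_i(\cS)$ with error $\eps_0L$. This holds even if all jobs are rigid, that is, $p_j=|I_j|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take an instance of Max $k$-Coverage. Create a slot for each set, an agent for each element, and $k$ unit events. Let $X_i\neq\emptyset$ be the slots of the sets containing element $i$. Agent $i$ has a rigid unit job in each slot outside $X_i$. If $|X_i|>1$, she also has a job of size $|X_i|-1$ with window $T$. Then $\agr_i(\cS)=\min\{1,|\st(\cS)\cap X_i|\}$, so $F$ is the coverage function.

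Any constant ratio above $1-\frac1{\mathrm e}$ for Max $k$-Coverage is $\mathsf{NP}$-hard~\cite{Feige}. Under randomized Gap-ETH, it is also impossible in time $f(k)N^{o(k)}$, even when $k$ sets cover all elements~\cite[Corollary~2]{Man}. On such instances, error $\eps nL$ with $\eps=1/(4k)$ would give ratio $\frac34$.

(ii) For some $\gamma>0$, it is $\mathsf{NP}$-hard to decide whether a three-dimensional matching instance with ground sets of size $q$ has a matching of size $q$, or none larger than $(1-\gamma)q$~\cite{Petrank}. Create a slot for each triple, an agent for each ground set, and $q$ unit events. For each of her elements, the agent has a job that needs all but one of the slots whose triples contain this element. Then $F$ counts covered elements, and $nL=3q$. If at most $q$ triples cover $3q-s$ elements, assign each covered element to one triple that covers it. At least $q-s$ triples receive three elements, and they form a matching. So $\OPT$ is either $3q$ or at most $(3-\gamma)q$.

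(iii) We group variables as in birthday repetition~\cite{AIM}, and force the events to spread over the groups in the manner of~\cite{BKW}. The quasi-linear PCP theorem~\cite{Dinur} converts a 3-CNF formula of size $s$, in polynomial time, into binary constraints on $v\le s\cdot\poly(\log s)$ variables over a fixed alphabet $\Sigma$. Each variable is in at most $d=O(1)$ constraints. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least $\gamma v$ of them, for a constant $\gamma>0$.

Split the variables into $m=\lceil\sqrt v\rceil$ groups of size at most $m$. For each group, create a slot for each assignment to the group that satisfies the constraints inside it. We may assume that each group gets a slot. There are $m$ unit events. Let $k:=\lfloor\gamma v/(5dm)\rfloor=\Theta(m)$. We describe each agent by her free slots; all other slots hold rigid jobs.
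\begin{itemize}
\item For every $k$ groups, one agent is free in exactly the slots of these groups.
\item Take any $k$ constraints whose $2k$ variables lie in distinct groups, and any values $\sigma(z)$ for these variables $z$ that violate all $k$ constraints. One agent is free, for each such $z$, in the slots of $z$'s group that give $z$ a value other than $\sigma(z)$.
\end{itemize}
The $m$ slots of a satisfying assignment give every agent agreement at least $k$.

Suppose the formula is unsatisfiable, and fix a schedule. If $k$ groups have no occupied slot, some agent of the first kind has agreement $0$. Otherwise, fewer than $k$ groups have two or more occupied slots, so fewer than $2k$ groups fail to have exactly one. Exclude these groups. Read an assignment from the other groups and extend it arbitrarily. Repeatedly choose a violated constraint that touches no excluded group, and exclude its two groups, which are distinct. This succeeds $k$ times, because $4k$ groups touch at most $4kdm<\gamma v$ constraints. The resulting agent of the second kind has agreement $0$.

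The optimum is therefore $0$ or at least $k=\Omega(L)$. Since $N=2^{O(\sqrt v\log v)}$, time $N^{O(\log^{1-c}N)}$ is $2^{o(s)}$, which contradicts ETH.
\end{proof}

\section{Algorithms for Polynomial T and Few Event Lengths}\label{sec:few}

In this section the timeline is short and there are few distinct event lengths. Section~\ref{sec:general} removes both assumptions. Our algorithm is recursive, and the recursion needs a slightly more general problem.

\begin{definition}[Capacity instance]
A \emph{capacity instance} has a timeline $T$ and events $E$, with lengths written in unary, and a set $Z$ of slots that are already occupied. Each agent $i$ has an arbitrary list of intervals of slots $I$ with rational capacities $c_i(I)\ge0$, and a rational weight $w_i(t)\ge0$ for each slot. A \emph{solution} is a schedule $\cS$ together with feasible attendances $a_i$ that vanish outside $Z\cup\st(\cS)$. Its value is $\sum_i\int w_ia_i$. We write $L:=|Z|+\sum_el(e)$ and $W:=\sum_i\max_tw_i(t)$.
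\end{definition}

\begin{theorem}\label{thm:few}
Given a capacity instance with at most $D$ distinct event lengths, a solution of value at least $\OPT-\eps WL$ can be found in time $N^{2^{\poly(D/\eps)}}$.
\end{theorem}

\paragraph{Algorithmic Framework.}
Let $\ell$ be the largest event length. We cut solutions into chunks that hold a constant number of events of length $\ell$. An LP enforces the agents' constraints exactly within each chunk, and in expectation across chunks. To optimize over one chunk, we enumerate its longest events, add them to $Z$, and recurse with one length fewer. We then round the LP solution.

For $\delta>0$ such that $1/\delta\ge2$ is an integer, we use the constants
\begin{equation}\label{eq:param}
K=\delta^{-3},\quad C=\delta^{-5},\quad \eta=\delta^{15},\quad \Lambda=\delta^{-20},\quad h=\delta^{-55},\quad \Gamma=\Lambda^h,\quad R=\delta^{-5}\Gamma .
\end{equation}

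\subsection{The Complete Algorithm}

\begin{definition}[Relaxed solution]
A \emph{relaxed solution} $\omega$ consists of a schedule $\cS^\omega$, attendances $a_i^\omega$, and a set of slot boundaries called \emph{breakpoints}, which cut $T$ into \emph{chunks}. Each $a_i^\omega$ is constant on slots and vanishes outside $Z\cup\st(\cS^\omega)$. Its restriction to any one chunk is feasible for $i$. The value $\val(\omega)$ is defined as for solutions.

The \emph{load} $x^\omega(t)$ is $\one_Z(t)$ plus the number of events of $\cS^\omega$ that contain $t$. We call $\omega$ \emph{bounded} if it has at most $L/(R\ell)$ breakpoints, every event lies within a chunk, and $x^\omega(J)\le2R\ell$ for every chunk $J$.
\end{definition}

Note that $a_i^\omega\le x^\omega$ and $x^\omega(T)\le L$. Once the schedule and the breakpoints are fixed, the possible attendances of an agent on a chunk form a polytope. Let $\Omega$ be the finite set of bounded relaxed solutions that use only vertices of these polytopes. Our relaxation is
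\begin{equation}\tag{LP}\label{lp}
\max\ \sum_{\omega\in\Omega}y_\omega\val(\omega)\quad\text{s.t.}\quad
\sum_\omega y_\omega a_i^\omega(I)\le c_i(I)\ \ \forall i,I,\qquad \sum_\omega y_\omega=1,\qquad y\ge0 .
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{Solve}}\label{alg:solve}
\begin{algorithmic}[1]
\Require A capacity instance.
\Ensure A solution of the instance.
\State If there are no events, \Return optimal attendances, found by linear programming.
\State $\ell\leftarrow$ the largest event length.
\If{$L\le2R\ell$}
\For{each schedule $\cS_0$ of the at most $2R$ events of length $\ell$}
\State Call \texttt{Solve} on the shorter events, with $Z\cup\st(\cS_0)$ in place of $Z$.
\EndFor
\State \Return the best solution found.
\EndIf
\State Solve \eqref{lp} approximately, calling \texttt{Solve} on the shorter events (Lemma~\ref{lem:lp}).
\State Compute regions and outcomes from the LP solution (Lemma~\ref{lem:round}).
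\State Select at most one outcome per region, and \Return their union.
\end{algorithmic}
\end{algorithm}

The analysis has two steps.

\begin{enumerate}
\item We solve the relaxation. The proof is in Section~\ref{sec:lp}.

\begin{lemma}\label{lem:lp}
Suppose the instance has $d$ distinct lengths, and every capacity instance with fewer lengths can be solved with error $\gamma$ times its own $WL$. Then a feasible solution of \eqref{lp} with polynomial support and value at least $\OPT-(\gamma+2\delta)WL$ can be found with $N^{O(R+d)}$ operations and calls to such instances, each of size $N^{O(1)}$.
\end{lemma}

\item We split its solution into local choices that can be combined freely. An \emph{outcome} for an interval $V$ is a collection of events placed inside $V$, together with an attendance for each agent. These attendances vanish outside the part of $V$ occupied by the collection or by $Z$. Events of equal length are interchangeable. The proof of the next lemma is in Sections~\ref{sec:flat} and~\ref{sec:rounding}.

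\begin{lemma}[Rounding]\label{lem:round}
Let $\ell>0$ be any upper bound on the event lengths, and let $L\ge\Gamma\ell$ be any upper bound on $|Z|+\sum_el(e)$. Suppose we are given a distribution over relaxed solutions with at most $L/(R\ell)$ breakpoints each, such that $\bar a_i:=\Ex\,a_i^\omega$ is feasible for every agent $i$. Put $k:=\lfloor L/(\Gamma\ell)\rfloor$ and $M:=L/k$.

In time $(\text{input size}+L/\ell)^{O(\Gamma)}$, we can partition $T$ into $k$ intervals, called \emph{regions}, and list a distribution over outcomes for each region, with the following properties.
\begin{enumerate}
\item[(a)] For every choice of one outcome per region, the combined attendance $\hat a_i$ of each agent $i$ is feasible.
\item[(b)] In each outcome, the total event length and the total attendance of each agent are at most $M/\delta$.
\item[(c)] For each length, the expected total number of events used is at most the number available.
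\item[(d)] For every agent $i$ and every slot weighting $w:T\to[0,1]$, we have $\Ex\int w\hat a_i\ge\int w\bar a_i-43\delta L$.
\end{enumerate}
\end{lemma}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\delta:=1/\lceil46D/\eps\rceil$. We prove by induction that Algorithm~\ref{alg:solve} has error at most $46d\delta WL$ on instances with $d\le D$ lengths. This is clear for $d=0$. If $L\le2R\ell$, it follows from the call in which $\cS_0$ agrees with an optimal solution.

Let $L>2R\ell$. To select outcomes, consider the linear program that chooses a convex combination of outcomes in each region, uses at most the available number of events of each length, and maximizes the value. By Lemma~\ref{lem:lp} and Lemma~\ref{lem:round}(c,d), its optimum is at least
\[
\OPT-\bigl(46(d-1)+2+43\bigr)\delta WL .
\]
An optimal vertex has at most $k+d$ positive variables, so at most $d$ regions are fractional. We leave these regions empty. By (b), and since $M\le2\Gamma\ell<\delta^5L$, this loses at most $dWM/\delta\le\delta WL$. The other regions use only available events, and by (a) they form a solution. This completes the induction.

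The recursion has depth at most $D$, and the instance size grows polynomially at each level. So all instances have size $N^{2^{O(D)}}$, and the total time is $N^{2^{O(D)}R}=N^{2^{\poly(D/\eps)}}$.
\end{proof}

\subsection{Solving the Relaxation}\label{sec:lp}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
We first bound the value of \eqref{lp}. Take an optimal solution with attendances constant on slots and with as few events as possible. No slot lies in three events, since one of them would be covered by the other two. So the load is at most $3$ everywhere.

Scan $T$ from the left, and insert a breakpoint whenever the load of the current chunk reaches $R\ell$. This creates at most $L/(R\ell)$ breakpoints, and each chunk has load at most $R\ell+3\le2R\ell$. Delete the events that cross a breakpoint, and the attendance on the slots that become unoccupied. At most $2\ell\cdot L/(R\ell)\le\delta L$ slots are affected. We obtain a bounded relaxed solution whose attendances are feasible on all of $T$. It is a convex combination of members of $\Omega$. Hence \eqref{lp} is feasible and has value at least $\OPT-\delta WL$.

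By Lemma~\ref{lem:pricing} with $\gamma'=\delta WL$, it remains to give a pricing oracle with error $\gamma WL$. For multipliers $\lambda_{i,I}\ge0$, pricing means maximizing the value over $\Omega$ under the weights
\[
w_i'(t):=w_i(t)-\sum_{I\ni t}\lambda_{i,I}\ \le\ w_i(t).
\]
Negative weights can be replaced by zero, since attendance on those slots can be dropped.

Enumerate every interval of slots $J$, every schedule $\cS_0$ in $J$ of events of length $\ell$, and every vector of counts of the shorter events, such that $|Z\cap J|$ plus the total length of all these events is at most $2R\ell$. There are $N^{O(R+d)}$ choices. For each, solve the instance on $J$ with the chosen shorter events, occupied set $(Z\cap J)\cup\st(\cS_0)$, weights $\max\{w_i',0\}$, and capacity intervals intersected with $J$. Replace the returned attendances by vertices that are optimal for $w'$. This gives a candidate chunk.

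A dynamic program finds the best concatenation of candidates that belongs to $\Omega$. Its state consists of the current time, the number of chunks, and the $d$ event counts. For each chunk $J$ of the best $\omega\in\Omega$, some candidate on $J$ uses no more events of any length and loses at most $\gamma Wx^\omega(J)$. These losses sum to at most $\gamma WL$.
\end{proof}

\subsection{Uniformity at a Random Scale}\label{sec:flat}

Let $\mu\ge0$ be a piecewise constant function on an interval $V$, with $\mu(V)=M>0$. Let $\cU_0,\dots,\cU_h$ be nested partitions of $V$, where $\cU_j$ consists of $\Lambda^j$ intervals of $\mu$-mass $H_j:=M\Lambda^{-j}$. We measure how far an attendance $a$ is from being proportional to $\mu$ on $U$ by
\[
\dev(a,U):=\max_{\text{intervals }J\subseteq U}\Bigl|a(J)-a(U)\frac{\mu(J)}{\mu(U)}\Bigr| .
\]

\begin{lemma}\label{lem:flat}
For every attendance $a$,
\[
\frac1h\sum_{j=0}^{h-1}\ \sum_{U\in\cU_j:\ a(U)\le CH_j}\dev(a,U)\ \le\ 3\eta M+2\eta\,a(V).
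\]
\end{lemma}

\begin{proof}
Write $\rho_U:=a(U)/\mu(U)$. Let $\varphi(\rho):=\rho^2$ for $0\le\rho\le C\Lambda$, and continue $\varphi$ along its tangent beyond $C\Lambda$. Put $\Phi_j:=\sum_{U\in\cU_j}H_j\varphi(\rho_U)$. Then $0\le\Phi_j\le2C\Lambda\,a(V)$. By convexity, splitting any $U\in\cU_j$ into its children $U'\in\cU_{j+1}$ contributes a nonnegative amount to $\Phi_{j+1}-\Phi_j$.

Let $\rho_U\le C$. All children then satisfy $\rho_{U'}\le C\Lambda$, so the contribution of $U$ is exactly
\[
\phi_U:=\sum_{U'}H_{j+1}(\rho_{U'}-\rho_U)^2 .
\]
An interval $J\subseteq U$ consists of whole children and at most two partial ones. For a partial child $U'$,
\[
|a(J\cap U')-\rho_U\,\mu(J\cap U')|\le H_{j+1}\max\{\rho_{U'},\rho_U\}\le H_{j+1}\bigl(|\rho_{U'}-\rho_U|+C\bigr).
\]
Using $|z|\le\eta+z^2/\eta$ and $C/\Lambda=\eta$, we get
\[
\dev(a,U)\le\sum_{U'}H_{j+1}|\rho_{U'}-\rho_U|+2CH_{j+1}\le3\eta H_j+\phi_U/\eta .
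\]
So level $j$ contributes at most $3\eta M+(\Phi_{j+1}-\Phi_j)/\eta$ to the double sum. The lemma follows by telescoping, since $h=C\Lambda/\eta^2$.
\end{proof}

\subsection{Rounding the Relaxation}\label{sec:rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $y_\omega$ be the probability of $\omega$. Define $\mu:=\Ex\,x^\omega+\xi$, where the constant $\xi\ge0$ makes $\mu(T)=L$. Partition $T$ into $k$ regions of $\mu$-mass $M$, and note that $\Gamma\ell\le M\le2\Gamma\ell$. Here and below, cuts may fall inside slots.

\paragraph{Sampling.}
In each region, form the partitions $\cU_j$ of Section~\ref{sec:flat}, and choose $j\in\{0,\dots,h-1\}$ uniformly at random. The members of $\cU_j$ are the \emph{superblocks}, and they have $\mu$-mass $H:=H_j$. Cut each superblock into $K$ \emph{blocks} of $\mu$-mass $Q:=H/K$. Since $H\ge\Lambda\ell$, we have $Q\ge\ell/\delta$.

The load of one $\omega$ in a block can be far above the mean. We therefore cut each block $B$, separately for each $\omega$, into
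\[
n_B(\omega):=\max\{1,\lceil\delta x^\omega(B)/Q\rceil\}\le1+\delta x^\omega(B)/Q
\]
intervals of $x^\omega$-mass at most $Q/\delta$, called \emph{pieces}. We have $\Ex\,n_B(\omega)\le1+\delta$. So each block can independently choose at most one pair $(\omega_B,P_B)$, in such a way that each $\omega$ with each of its pieces is chosen with probability $y_\omega/(1+\delta)$. The events of the outcome are the events of $\cS^{\omega_B}$ contained in $P_B$, over all blocks $B$ of the region. An event of $\cS^\omega$ is contained in at most one piece, which proves (c).

Now fix an agent and drop her index. Her \emph{raw attendance} is $f:=\sum_Bf_B$, where $f_B:=a^{\omega_B}\one_{P_B}$, and $f_B:=0$ if $B$ chose nothing. Then
\begin{equation}\label{eq:raw}
\Ex f=\frac{\bar a}{1+\delta},\qquad f_B(B)\le\frac Q\delta,\qquad f(U)\le\frac H\delta\quad\text{for every superblock }U,
\end{equation}
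also conditionally on the chosen scales. We obtain $\hat a$ by decreasing $f$ in four steps, so (b) follows from the bound on the load of a piece. Steps~1 and~2 give feasibility within each superblock. Step~3 gives feasibility across superblocks. Step~4 removes attendance at events that were not kept.

Call $\omega$ \emph{regular} on a superblock $U$ if $x^\omega(U)\le CH$ and $\omega$ has no breakpoint in the interior of $U$. Otherwise call it \emph{irregular}. A block $B\subseteq U$ that chose a pair is regular or irregular according to $\omega_B$.

\paragraph{Step 1: irregular blocks.}
The breakpoints of $\omega_B$ cut an irregular block $B$ into \emph{parts}. Trim $a^{\omega_B}$ by $H/\delta$ on each part, and only then restrict it to $P_B$. The result replaces $f_B$.

Let $\nu_U(\omega)$ count the breakpoints in the interior of $U$. By Markov's inequality, $\omega$ is irregular on $U$ with probability at most $1/C+\Ex\,\nu_U$. It has at most $K+\nu_U(\omega)$ parts in $U$. Each of its pieces is chosen with probability at most $y_\omega$, and the pieces partition $U$. So the expected loss in $U$ is at most
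\[
\frac{2H}\delta\Bigl(\frac KC+(K+1)\,\Ex\,\nu_U\Bigr)\le2\delta H+\frac{8K\Gamma\ell}\delta\,\Ex\,\nu_U .
\]
Since $\sum_U\nu_U\le L/(R\ell)$ and $R=K\Gamma/\delta^2$, the total expected loss is at most $10\delta L$.

\paragraph{Step 2: regular blocks.}
Consider a superblock $U$ that has a regular block. Let $\Delta$ be the maximum of $\dev(a^{\omega_B},U)$ over its regular blocks $B$. Trim $f_B$ by $2\Delta$ on each regular block $B$.

A regular $\omega$ has $n_B(\omega)\le1+\delta CK\le CK$ pieces, so $B$ chooses it with probability at most $CKy_\omega$. Bounding the maximum by the sum over the $K$ blocks gives
\[
\Ex\,\Delta\le CK^2\sum_{\omega\text{ regular on }U}y_\omega\,\dev(a^\omega,U).
\]
The loss in $U$ is at most $4K\Delta$. A regular $\omega$ satisfies $a^\omega(U)\le CH$, and $\Ex\,a^\omega(V)\le M$ for each region $V$. We may thus apply Lemma~\ref{lem:flat} to each $a^\omega$. Averaged over the scale, the expected loss in a region is at most $4CK^3\cdot5\eta M=20\delta M$. The total is at most $20\delta L$.

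\paragraph{Feasibility within a superblock.}
We claim that the attendance on each superblock $U$ is now feasible.

First consider the regular blocks alone. Among them, let $B^*$ maximize $a^{\omega_{B^*}}(U)$, and put $b:=a^{\omega_{B^*}}\one_U$. Since $U$ lies in one chunk of $\omega_{B^*}$, the attendance $b$ is feasible. For the same reason, $f_B$ is feasible for each regular $B$. For any interval $J$ in a regular block $B$, before trimming,
\[
f_B(J)\le a^{\omega_B}(U)\frac{\mu(J)}H+\Delta\le b(U)\frac{\mu(J)}H+\Delta\le b(J)+2\Delta .
\]
By \eqref{eq:trim} and Observation~\ref{obs:glue}, the trimmed regular blocks together are feasible.

It remains to check a capacity interval $I$ that receives positive attendance from a part $J$ of an irregular block $B$. The part lies in one chunk of $\omega_B$, so $a^{\omega_B}(I\cap J)\le c(I)$. If $I\subseteq J$, this settles the constraint. Otherwise $I\cap J$ is a prefix or suffix of $J$ on which some attendance survived Step~1. Then \eqref{eq:trim} gives
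\[
c(I)\ge a^{\omega_B}(I\cap J)>H/\delta\ge f(U),
\]
and the constraint holds again. This proves the claim.

\paragraph{Step 3: joining superblocks.}
Fix the scale and a superblock $U$. Let $Y_t$ be the sum of $f_B(B)-\Ex f_B(B)$ over the first $t$ blocks of $U$, where $f_B$ is the raw attendance. Let $Y^*:=\max_{0\le t\le K}|Y_t|$. The terms are independent, and \eqref{eq:raw} gives $\Ex Y_K^2\le(Q/\delta)H=\delta^2H^2$. By Doob's $L^2$ inequality, $\Ex Y^*\le2\delta H$.

A prefix or suffix $J$ of $U$ consists of whole blocks and at most one partial block. Hence
\[
f(J)\le\bar a(J)+\tau_U,\qquad\text{where }\tau_U:=2Y^*+Q/\delta .
\]
Trim the current attendance by $\tau_U$ on $U$. By \eqref{eq:trim}, its mass on every prefix or suffix $J$ is now at most $\bar a(J)$. Apply Observation~\ref{obs:glue} to the superblocks of all regions, with $b=\bar a$. It shows that the combined attendance is feasible, whatever the random choices were. This proves (a). Since $\Ex\,\tau_U\le4\delta H+\delta^2H\le5\delta H$, the total expected loss is at most $10\delta L$.

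\paragraph{Step 4: events that were cut.}
Delete the attendance at all points that lie neither in $Z$ nor in an event of the outcome. Such a point of $P_B$ with positive attendance lies in an event that sticks out of $P_B$. It is therefore within distance $\ell$ of an endpoint of $P_B$. The loss is at most $2\ell\le2\delta Q$ per block, and at most $2\delta L$ in total.

\medskip
The four steps remove expected mass at most $42\delta L$ from $f$. The factor $1/(1+\delta)$ in \eqref{eq:raw} costs at most $\delta L$ more. This proves (d).

Finally, a region has at most $K\Lambda^{h-1}\le\Gamma$ blocks, and $n_B(\omega)\le1+L/\ell$. All functions are piecewise constant with rational data. So we can list all outcomes and their probabilities in the stated time.
\end{proof}

\section{An Approximation Scheme for Arbitrary T and Event Lengths}\label{sec:general}

In this section we prove the main theorem.

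\begin{theorem}\label{thm:main}
Given any instance of \PESBA{} and $\eps\in(0,1)$, a schedule $\cS$ with $F(\cS)\ge\OPT-\eps nL$ can be found deterministically in time $N^{2^{\poly(1/\eps)}}$.
\end{theorem}

\paragraph{Algorithmic Ideas.}
As noted in~\cite{LLLZ}, a small shift of an event can destroy an agent's entire agreement. In absolute terms, however, the loss is at most the size of the shift, so an additive scheme can coarsen the timeline. Event lengths need more care, since rounding them to powers of $1+\eps$ leaves too many. We round only the lengths close to one of a few quantiles. The other events are cut into equal tiles, which are later filled with shorter events.

In a capacity instance, let $\agr_i'(\cS)$ be the maximum of $a(T)$ over attendances that are feasible for $i$ and vanish outside $Z\cup\st(\cS)$.

\begin{lemma}\label{lem:compress}
Given an instance of \PESBA{} and an integer $\kappa\ge2$, we can compute in time $\poly(N,\kappa)$ an integer $u\ge1$ and a capacity instance with $Z=\emptyset$ and at most $2\kappa^4$ distinct lengths. Its total event length is at most $L/u$, and no event is longer than $\max_el(e)/u$. Moreover:
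\begin{enumerate}
\item[(i)] For every original schedule $\cS$, some new schedule $\cS'$ satisfies $u\cdot\agr_i'(\cS')\ge\agr_i(\cS)-3L/\kappa$ for all $i$.
\item[(ii)] From every new schedule $\cS'$, we can compute in polynomial time an original schedule $\cS$ with $\agr_i(\cS)\ge u\cdot\agr_i'(\cS')-3L/\kappa$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The endpoints of all windows cut $T$ into $g=O(N)$ \emph{segments}. Each capacity interval is a union of segments. We keep its capacity and its set of segments while we change the segment lengths. By Observation~\ref{obs:cap}, an agreement depends only on the occupied length in each segment. It is monotone in these lengths, and decreasing them by a total of $\tau$ decreases it by at most $\tau$.

\paragraph{Shortening segments.}
Shorten every segment that is longer than $L$ to length $L$. This does not change the achievable vectors of occupied lengths. Indeed, a segment with more than $L$ slots has an unoccupied slot, which can be deleted. Conversely, a segment with at least $L$ slots has a slot boundary that is interior to no event, and a slot can be inserted there. Now $L\le|T|\le gL$.

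\paragraph{Coarsening time.}
Let $u:=\max\{1,\lfloor L/(\kappa(m+g))\rfloor\}$. If $u=1$, nothing changes. Otherwise, measure time from $0$, and round all segment boundaries and event lengths down to multiples of $u$. Discard events of length zero.

Given a schedule, round its start times down as well. Each event vacates less than $2u$ of its time, and each segment loses less than $u$ when its boundaries move. The loss is at most $(2m+g)u\le2L/\kappa$. Conversely, each event can cover its rounded copy, and moving the boundaries back loses at most $gu\le L/\kappa$.

Divide all times and capacities by $u$. At most $gL/u\le2\kappa g(m+g)$ slots remain, and the total event length is some $L'\le L/u$.

\paragraph{Grouping lengths.}
Lay the events end to end on $(0,L']$ in nonincreasing order of length. The lengths of the events containing the points $jL'/\kappa$, for $j=1,\dots,\kappa$, are the \emph{marks}. The smallest length is a mark. The mark $q(e)$ of an event is the largest mark that is at most $l(e)$. Call $e$ \emph{near} if $l(e)\le\kappa^2q(e)$, and \emph{far} otherwise. The far events with a given mark are consecutive and contain none of the points $jL'/\kappa$. Their total length is therefore at most $L'/\kappa$.

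Round the length of a near event with mark $q$ down to a multiple of $\lceil q/\kappa\rceil$. Replace a far event $e$ with mark $q$ by $\lfloor l(e)/(\kappa q)\rfloor$ events of length $\kappa q$, called \emph{tiles} of mark $q$. This leaves at most $\kappa(\kappa^3+1)\le2\kappa^4$ lengths. The replacements of an event can cover all but a $1/\kappa$ fraction of it. Together with the previous step, this proves (i).

For (ii), let each near event cover its shortened copy. Process the scheduled tiles in nondecreasing order of mark. Fill a tile of mark $q$ from the left with unused far events of smaller marks, each of which is shorter than $q$. Stop when less than $q$ of the tile remains, or when no such event is left.

Consider the last tile at which the events ran out, if there is one, and let $q$ be its mark. The tiles up to this one contain all far events of marks below $q$. Their total length is at most that of the far events of marks up to $q$. So at most $L'/\kappa$ of them is unfilled. Every later tile is filled up to a $1/\kappa$ fraction. The total loss is at most $2L'/\kappa$. Together with the previous step, this proves (ii).
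\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:compress} with $\kappa=\lceil12/\eps\rceil$. Then apply Theorem~\ref{thm:few} with unit weights and precision $\eps/2$, and convert the schedule back. The total error is at most $(6/\kappa+\eps/2)nL\le\eps nL$.
\end{proof}

An agent of \emph{speed} $1+\gamma$ needs only $p_j/(1+\gamma)$ time for job $j$, and may preempt at any real time. Her agreement is the event time during which she is not working. We compare with the optimum $\OPT$ at speed $1$.

\begin{corollary}\label{cor:ptas}
Fix $\eps,\alpha,\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] On instances with $\OPT\ge\alpha nL$, there is a polynomial-time $(1-\eps)$-approximation.
\item[(ii)] On every instance, we can find in polynomial time a schedule whose total agreement at speed $1+\gamma$ is at least $\min\{\OPT,(1-\eps)nL\}\ge(1-\eps)\OPT$.
\end{enumerate}
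\end{corollary}
\begin{proof}
For (i), use precision $\alpha\eps$. For (ii), let $\beta:=\gamma/(1+\gamma)$ and use precision $\beta\eps$. Add the missing events and remove overlaps, so that $|\st(\cS)|=L$. A faster agent can follow her job schedule for speed $1$ and be free for a $\beta$ fraction of each busy slot. The total agreement is then at least
\[
(1-\beta)F(\cS)+\beta nL\ \ge\ (1-\beta)\OPT+\beta(1-\eps)nL .\qedhere
\]
\end{proof}

\section{Algorithms for Egalitarian Welfare}

In this section each agent $i$ has a rational \emph{target} $g_i$. The \emph{margin} of a schedule is $\min_i(\agr_i(\cS)-g_i)$, and the margin of a lottery over schedules is $\min_i(\Ex\,\agr_i(\cS)-g_i)$. With zero targets, this is the egalitarian welfare.

\begin{theorem}\label{thm:fair}
For every fixed $\eps\in(0,1)$ there is a constant $c_\eps$ such that the following can be computed deterministically for any instance of \PESBA{} with targets.
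\begin{enumerate}
\item[(i)] In polynomial time, a lottery whose margin is within $\eps L$ of the best lottery.
\item[(ii)] If all events have length at most $L/(c_\eps\log2n)$: in polynomial time, a schedule whose margin is within $\eps L$ of the best lottery.
\item[(iii)] In time $N^{O(\log2n)}$, a schedule whose margin is within $\eps L$ of the best schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:compress} holds for each agent separately, and it applies to lotteries one schedule at a time. With $\kappa=\lceil12/\eps\rceil$, it costs at most $\eps L/2$. After dividing $L$ and the targets by $u$, we may thus work in a capacity instance with at most $D=2\kappa^4$ lengths. We allow any occupied set $Z$ with $|Z|+\sum_el(e)\le L$, as this is needed for (iii).

(i) Maximize $z$ over distributions $y$ on schedules, subject to $z\le\sum_{\cS}y_{\cS}\,\agr_i'(\cS)-g_i$ for all $i$. The dual multipliers $\theta_i$ of these constraints are nonnegative and sum to $1$. Pricing is a capacity instance with constant weights $w_i=\theta_i$, so $W=1$. Theorem~\ref{thm:few} and Lemma~\ref{lem:pricing} give a lottery of polynomial support with error at most $\eps L/4$.

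(ii) Let $\delta:=1/\lceil4(44+D)/\eps\rceil$, with $\Gamma$ as in \eqref{eq:param}, and put
\[
k:=\lceil\delta^{-4}\ln(2n+2D)\rceil,\qquad \ell:=L/(k\Gamma).
\]
Choose $c_\eps$ so that $k\Gamma\le c_\eps\log2n$ for all $n$. Then every event has length at most $\ell$. Equip each schedule of the lottery from (i) with optimal attendances and no breakpoints. The mean attendances are feasible, so Lemma~\ref{lem:round} applies and gives $k$ regions.

Draw the outcomes of the regions independently. Consider the $n$ total attendances and, for each of the at most $D$ lengths, the total length of the events used. Each is a sum of $k$ independent terms in $[0,L/(k\delta)]$. By Hoeffding's inequality, it deviates from its mean by more than $\delta L$ in a given direction with probability at most $\exp(-2\delta^4k)\le(2n+2D)^{-2}$. So there is a choice in which no attendance falls short by more than $\delta L$, and no length class is overused by more than $\delta L$. Since the distributions are listed explicitly, the method of pessimistic estimators~\cite{Raghavan} finds such a choice in polynomial time.

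Delete the surplus events, whose total length is at most $D\delta L$. By Lemma~\ref{lem:round}(a,d), each agent loses at most $(44+D)\delta L\le\eps L/4$ compared with the lottery.

(iii) At most $k\Gamma=O(\log2n)$ events are longer than $\ell$. Enumerate their schedules. For each, take the occupied slots as $Z$ and run (i) and (ii) on the other events. Return the schedule with the largest margin. When the long events are placed as in an optimal schedule, the best lottery is at least as good as that schedule, and the bound follows.
\end{proof}

\section{Conclusion}

We showed that the optimal attendance rate in public event scheduling can be approximated to any fixed additive precision in polynomial time. The barrier of $1-\frac1{\mathrm e}$ therefore applies only to instances whose attendance rate tends to zero, and any constant speed augmentation removes it.

Three questions remain. First, the exponent of our scheme is exponential in $\poly(1/\eps)$, while the lower bound is only linear in $1/\eps$. Second, our guarantee gives no ratio when the attendance rate is very small. The reduction from coverage uses nested windows, and we do not know whether instances without nesting admit a PTAS. Third, we treat events of equal length as interchangeable, so our results do not cover the model with event-specific preferences proposed in~\cite{LLLZ}.

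\end{document}
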